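# Symmetry as a Source of Inconsistency in Probabilistic Dependency Graphs: What Equivariance Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic dependency graph (PDG) measures the inconsistency of a model and a predictor even when it contains no prior and no data. We ask how much inconsistency is forced by requiring the predictor to share the model's symmetries. We show that this price vanishes throughout a broad class of PDGs exactly when the symmetry group is amenable. We then find the price for a $d$-dimensional Gaussian of unknown covariance, under linear changes of coordinates. To predict $m$ samples from $n$, with confidences $r$ and $s$, it is

$$\big(1+O(d/n)\big)\,\frac{rs}{r+s}\,\kappa,\qquad\text{where}\quad \kappa=\frac{d^3-d}{12}\Big(\frac1n-\frac1{n+m}\Big).$$

Equivariant predictors in this model have long been known to admit Dutch books. We determine the size of those books: the smallest achievable margin is $\operatorname{erf}(\sqrt\kappa/2)+o(1)$. So an equivariant posterior can be nearly coherent if and only if $n\gg d^3$, and an equivariant forecast of the next sample if and only if $n\gg d^{3/2}$.

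## 1 INTRODUCTION

Richardson (2022) proposes to obtain loss functions by writing one's beliefs as a PDG (Richardson and Halpern 2021) and measuring their inconsistency. Later work shows how to compute this quantity (Richardson, Halpern, and De Sa 2023) and how to reduce it locally (Richardson et al. 2026). In most of these examples the conflict comes from data or from a prior, or from rival beliefs about one variable.

Here we look at a modeling choice that seems incapable of causing conflict. If a model is unchanged by a group of transformations, it is customary to build the same symmetry into the predictor or encoder. *Can this requirement be inconsistent with the very model that motivates it, and if so, by how much?*

The question suits PDGs. Erase the prior and the data from the PDG of a variational autoencoder. The encoder and decoder that remain do not form a Bayesian network, but they still have an inconsistency. By monotonicity, it is a lower bound on the inconsistency of the full autoencoder, for every prior and all data.

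Statisticians have met a qualitative form of this conflict. Stone (1976) found natural posteriors that lose money against their own model at every parameter value. Eaton and Sudderth (1993, 1999) showed that standard multivariate normal prediction does so too, and Eaton and Freedman (2004) and Eaton (2008) gave simpler proofs. These results establish a positive loss for a given predictor, dimension, and sample size. To our knowledge, neither the least loss over all equivariant predictors nor its growth with dimension has been determined.

We first identify the groups for which symmetry is free (Section 3). Our main result then gives the price in the Gaussian model, with the sharp leading constant, for all confidences and forecast horizons (Section 4). The same estimates give the limiting size of the Dutch book (Section 5).

## 2 PRELIMINARIES

Variables take values in standard Borel spaces, and $\Omega$ is the space of their joint values. All distributions are proper and countably additive. We write $\boldsymbol D$ for relative entropy and $\|\mu-\nu\|\in[0,1]$ for total variation distance. The letter $C$ denotes absolute constants, which may change between occurrences.

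A PDG $\mathcal M$ has finitely many edges $X_L\to Y_L$ between disjoint sets of variables. Each carries a conditional probability distribution (cpd) $p_L$, taken to be a Markov kernel, and a confidence $\beta_L\in(0,\infty)$. Its inconsistency is

$$\langle\!\langle\mathcal M\rangle\!\rangle=\inf_\mu\sum_L\beta_L\,D_L(\mu),\qquad D_L(\mu):=\mathop{\mathbb E}_{x\sim\mu(X_L)}\boldsymbol D\big(\mu(Y_L|x)\,\big\|\,p_L(Y_L|x)\big).$$

This number is monotone in the edges and the confidences (Richardson 2022, Lemma 1). We say that $\nu$ *satisfies* $L$ if $D_L(\nu)=0$. The closed form for two unconditional beliefs (Richardson 2022, Lemma 10) extends to all PDGs as follows. Proofs are collected in Appendix A.

**Lemma 1.** *Let $B=\sum_L\beta_L$. Then*

$$\langle\!\langle\mathcal M\rangle\!\rangle=-B\log\,\sup\int_\Omega\prod_L(d\nu_L)^{\beta_L/B},$$

*where the supremum is over families of distributions in which each $\nu_L$ satisfies $L$.*

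We call the integral the *affinity* of the family. For two edges with confidences $r$ and $s$, we always put $t=r/(r+s)$ and write $\mathrm{Aff}_t(P,Q)=\int dP^t\,dQ^{1-t}$.

As an example, take a decoder $p(X|\Theta)$ and an encoder $h(\Theta|X)$ on countable sets, with unit confidences. Lemma 1 says that

$$\Big\langle\!\!\Big\langle\ \boxed{\Theta}\underset{h}{\overset{p}{\rightleftarrows}}\boxed{X}\ \Big\rangle\!\!\Big\rangle=-2\log\Big\|\Big(\sqrt{p(x|\theta)\,h(\theta|x)}\Big)_{x,\theta}\Big\|_{\ell^2\to\ell^2}.$$

Let both cpds take one step of simple random walk on a group. On $\mathbb Z^2$ the norm is 1, so the inconsistency is zero. On the free group with two generators, the setting of Stone's example, the norm is $\sqrt3/2$ (Kesten 1959), so the inconsistency is $\log\frac43$.

## 3 WHEN SYMMETRY IS FREE

Let $G$ be a locally compact second countable group with a Borel action on each variable. It is *amenable* if it carries distributions $\xi_j$ with $\|\xi_jg-\xi_j\|\to0$ for every $g\in G$; see Bondar and Milnes (1981) for equivalent conditions. Compact and solvable groups are amenable, and $GL_d(\mathbb R)$ is not when $d\ge2$.

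**Definition 1.** A cpd $h$ is *equivariant* if $h(gE\,|\,gx)=h(E\,|\,x)$ for all $g,E,x$. Suppose the cpds of $\mathcal M$ are equivariant and $\langle\!\langle\mathcal M\rangle\!\rangle<\infty$. The *price of symmetry* for a new edge of given source, target, and confidence is

$$\inf_{h\text{ equivariant}}\langle\!\langle\mathcal M+h\rangle\!\rangle-\langle\!\langle\mathcal M\rangle\!\rangle.$$

Without equivariance this difference would be zero, since $h$ could be a conditional of a nearly optimal $\mu$.

A *frame* for a set of variables is a Borel map $F$ from its values to $G$ with $F(gx)=gF(x)$. For instance, a sample mean is a frame for translations. Call $\mathcal M$ *framed* if its cpds are equivariant and each source $X_L$ has a frame $F_L$. Each orbit in $\Omega$ then contains exactly one point at which $F_L$ is the identity. Let $\iota_L:\Omega/G\to\Omega$ select that point, and define

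$$\langle\!\langle\mathcal M/G\rangle\!\rangle:=\inf_{\bar\mu\text{ on }\Omega/G}\ \sum_L\beta_L\,D_L(\iota_L\bar\mu).$$

In words, we choose a distribution over relative positions, and each edge judges it in the coordinates of its own source.

**Proposition 2.** *If $\mathcal M$ is framed, then $\langle\!\langle\mathcal M\rangle\!\rangle\ge\langle\!\langle\mathcal M/G\rangle\!\rangle$, with equality when $G$ is amenable.*

**Theorem 3.** *The price of symmetry is zero for every framed PDG and every new edge with a framed source if and only if $G$ is amenable.*

The averaging behind these results is that of the Hunt–Stein theorem, which Heath and Sudderth (1978) and Eaton and Sudderth (1999) used to prove coherence under amenable groups. Sayag and Shalom (2022) study a related minimal entropy of group actions. What Proposition 2 adds is an exact identity for graphs of any shape. It is useful for non-amenable groups too, because it can be applied to an amenable subgroup.

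## 4 THE PRICE OF IGNORING COORDINATES

Fix $n\ge d\ge2$ and $1\le m\le\infty$. Given a positive definite $\Sigma$, the model $p$ draws a $d\times n$ matrix $X$ and a $d\times m$ matrix $Y$, with independent $\mathcal N(0,\Sigma)$ columns. We restrict $X$ to have full rank. When $m=\infty$, we instead let $Y=\Sigma$, so that a predictor $h(Y|X)$ is a posterior. Consider the PDG

$$\mathcal M_h:=\qquad\boxed{\Sigma}\xrightarrow[(r)]{\ p\ }\boxed{X,Y}\,,\qquad\boxed{X}\xrightarrow[(s)]{\ h\ }\boxed{Y}\,.$$

The group $GL_d(\mathbb R)$ acts on samples by $x\mapsto gx$ and on covariances by $\Sigma\mapsto g\Sigma g^\top$. An equivariant predictor is one whose conclusions do not depend on the basis in which the data are written. Since $p$ alone is consistent, the price of symmetry is $\inf_h\langle\!\langle\mathcal M_h\rangle\!\rangle$. Put

$$\kappa:=\frac{d^3-d}{12}\Big(\frac1n-\frac1{n+m}\Big).$$

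**Theorem 4** (Price of Symmetry). *For all $d,n,m$ as above and all $r,s>0$,*

$$\max\Big\{\frac14,\ 1-\frac{Cd}n\Big\}\,\frac{rs}{r+s}\,\kappa\ \le\ \inf_{h\text{ equivariant}}\langle\!\langle\mathcal M_h\rangle\!\rangle\ \le\ \Big(1-\frac dn\Big)^{-2}\frac{rs}{r+s}\,\kappa .$$

The predictor need not have a density, and it may use the whole data matrix.

To read the theorem as a statement about variational inference, take $m=\infty$, $r=1$, and $s\to\infty$. For every equivariant encoder $h$, prior $\pi$, and data distribution $\mathcal D$, we obtain

$$\boldsymbol D\big(\mathcal D(X)\,h(\Sigma|X)\ \big\|\ \pi(\Sigma)\,p(X|\Sigma)\big)\ \ge\ \max\Big\{\frac14,\ 1-\frac{Cd}n\Big\}\frac{d^3-d}{12n}.$$

The left side is the expected negative ELBO minus the entropy of the data (Richardson 2022, Proposition 17). Neither a larger equivariant encoder nor a learned prior can bring it below this floor.

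### 4.1 Passing to Triangular Matrices

Write $\mathrm{ch}(W)$ for the lower triangular Cholesky factor of $W$. The lower triangular matrices with positive diagonal form an amenable group, with frames $\mathrm{ch}(\Sigma)$ and $T:=\mathrm{ch}(XX^\top)$. Its use in covariance problems goes back to James and Stein (1961).

Let $U=T^{-1}X$ and $Z=T^{-1}\cdot Y$. Under $p$, these are independent, $U$ is uniform among matrices with orthonormal rows, and the law $P$ of $Z$ does not depend on $\Sigma$. The predictor instead claims that, given $U=u$, the law of $Z$ is $Q_u:=h(\cdot\,|u)$.

We compare $P$ with a rotation-invariant law $P_0$, whose expectation we write $\mathbb E_0$.

- For $m<\infty$, let $W=I+ZZ^\top$, and let $P_0$ have density proportional to $(\det W)^{-(n+m)/2}$.
- For $m=\infty$, let $W=Z$, and let $P_0$ make $W^{-1}$ standard Wishart with $n$ degrees of freedom.

The equivariant predictor $h_J$ with $Q_u=P_0$ is the usual one, obtained from the Jeffreys prior. Finally, define

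$$a_i=\frac{d+1}2-i,\qquad \ell(W)=\sum_{i=1}^da_i\log \mathrm{ch}(W)_{ii}^2,\qquad\sigma_W(k)=e^{-\ell(kWk^\top)}\quad\text{for }k\in O(d).$$

It is classical that $dP/dP_0=e^{-\ell(W)}$, and that $\sigma_W$ is a probability density for normalized Haar measure $dk$ (see Appendix A.2). For any probability density $\eta$ on $O(d)$, let

$$\varphi_{t,\eta}(W):=\mathrm{Aff}_t(\sigma_W,\eta)\in(0,1].$$

**Lemma 5.** *For every equivariant $h$,*

$$\langle\!\langle\mathcal M_h\rangle\!\rangle=-r\log\mathbb E_U\,\mathrm{Aff}_t(P,Q_U)^{1/t}\ \ge\ \inf_\eta\ -r\log\mathbb E_0\,\varphi_{t,\eta}^{1/t}.$$

For the Jeffreys predictor, we can evaluate this exactly.

**Proposition 6** (Inconsistency of the Jeffreys Predictor). *Let $c=(2n-d+1)/4$ and $R(y)=\log\Gamma(y)-\log\Gamma(y+m/2)$, omitting the second term if $m=\infty$. Then $\langle\!\langle\mathcal M_{h_J}\rangle\!\rangle=-(r+s)\log\mathrm{Aff}_t(P,P_0)$, where*

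$$-\log\mathrm{Aff}_t(P,P_0)=\sum_{i=1}^d\Big[R\big(c+\tfrac12a_i\big)-R\big(c+(t-\tfrac12)a_i\big)\Big].$$

*This sum lies between $t(1-t)\kappa$ and $(1-d/n)^{-2}\,t(1-t)\kappa$.*

### 4.2 Can Another Predictor Do Better?

One might expect $h_J$ to be the best equivariant predictor. At finite confidences, it never is.

**Proposition 7.** *Among equivariant predictors that depend only on $XX^\top$, the least inconsistent has $dQ_u/dP_0\propto\varphi_{t,1}(W)^{1/t}$. It is strictly less inconsistent than $h_J$.*

The function $\varphi_{t,1}$ is one of Harish-Chandra's spherical functions, whose role in convolution norms is well known (Herz 1970). The optimization is Sibson's (1969). In the limit $r\to\infty$, the problem becomes a comparison of log-loss risks of invariant predictors, of the kind studied by Liang and Barron (2004). With finite $r$, and especially with a trusted encoder, the optimal joint distribution may distort the model to suit the predictor. The main work is to show that this gains little.

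**Lemma 8.** *For every density $\eta$ and every $t\in(0,1)$,*

$$-\log\mathbb E_0\,\varphi_{t,\eta}^{1/t}\ \ge\ \Big(1-\frac{Cd}n\Big)\Big(-\frac1t\log\mathbb E_0\,\varphi_{t,\eta}\Big)-e^{-n}.$$

This nearly reverses Jensen's inequality, uniformly in $\eta$ and $t$. The idea is that $-\log\varphi_{t,\eta}(W)$ is itself the inconsistency of two beliefs about a rotation, and its size controls its sensitivity to $W$.

## 5 INCONSISTENCY AND DUTCH BOOKS

Define the *margin* of a predictor by

$$\mathrm{margin}(h):=\sup_{0\le f\le1}\Big[\inf_\Sigma\ \mathbb E_{p(\cdot|\Sigma)}f(X,Y)-\sup_x\ \mathbb E_{h(\cdot|x)}f(x,Y)\Big].$$

A gambler who buys the payoff $f$ at the predictor's price expects to gain at least the bracketed amount, whatever $\Sigma$ is. A positive margin is what Stone called *strong inconsistency*, and it is equivalent to the existence of a Dutch book (Eaton and Freedman 2004). In our model, the number $\kappa$ governs this kind of inconsistency as well.

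**Theorem 9** (Size of the Dutch Book). *Every equivariant $h$ has $\mathrm{margin}(h)\ge1-3e^{-\kappa/24}$. Moreover, as $n\to\infty$, uniformly in $2\le d\le n$ and $1\le m\le\infty$,*

$$\inf_{h\text{ equivariant}}\mathrm{margin}(h)=\operatorname{erf}\big(\sqrt\kappa/2\big)+o(1),$$

*and the same formula holds for $\mathrm{margin}(h_J)$.*

For example, with a million samples in dimension 1000, every equivariant posterior has margin above $0.9$.

**Corollary 9.1.** *Let $d\to\infty$ and $\zeta\in[0,\infty]$. The least margin of an equivariant posterior tends to $\operatorname{erf}\sqrt{\zeta/48}$ when $d^3/n\to \zeta$. The least margin of an equivariant forecast of one new sample has this limit when $d^3/n^2\to \zeta$.*

Rácz and Richey (2019) found the same curve, at the scale $d^3/n$, for the distance between Wishart and Gaussian orthogonal matrices. The phenomena are different: their two laws differ only through the eigenvalues, whereas $P$ and $P_0$ give $W$ the same eigenvalue distribution.

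## 6 FINAL REMARKS

Requiring equivariance can add inconsistency to a model, and Theorem 3 says for which groups. In the Gaussian example, keeping only the triangular symmetries costs nothing but requires an ordering of the coordinates. Declining to choose one costs about $\frac{rs}{r+s}\kappa$.

Our leading constant is sharp whenever $d/n\to0$. When $n/d$ tends to a finite limit greater than one, we determine the price only up to a constant factor.

# A PROOFS

## A.1 General PDGs

**Proof of Lemma 1.** By the chain rule, $D_L(\mu)$ is the minimum of $\boldsymbol D(\mu\|\nu)$ over $\nu$ satisfying $L$. A minimizer is

$$\mu(X_L)\,p_L(Y_L|X_L)\,\mu(\text{rest}\,|X_L,Y_L).$$

Now exchange the infima over $\mu$ and $(\nu_L)$. If the family has affinity $\mathrm{Aff}>0$ and normalized geometric mean $\nu^*$, then

$$\sum_L\beta_L\boldsymbol D(\mu\|\nu_L)=B\,\boldsymbol D(\mu\|\nu^*)-B\log\mathrm{Aff},\tag{1}$$

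which is least at $\mu=\nu^*$. If $\mathrm{Aff}=0$, no $\mu$ is absolutely continuous with respect to every $\nu_L$, and the left side is infinite. ∎

**Proof of Proposition 2.** Say that a distribution $\bar\nu$ on $\Omega/G$ satisfies $L$ if $\iota_L\bar\nu$ does. The minimizer above preserves the marginal on $X_L$, and so preserves concentration on the image of $\iota_L$. Hence Lemma 1 holds for $\mathcal M/G$ too.

If $\nu_L$ satisfies $L$, then by equivariance so does the law of $F_L^{-1}\omega$ for $\omega\sim\nu_L$. Thus the projection of $\nu_L$ to $\Omega/G$ satisfies $L$. Projection cannot decrease affinity, by Jensen's inequality for the geometric mean. This proves the inequality.

Now let $G$ be amenable, and let each $\bar\nu_L$ satisfy $L$. Define $\nu_L^j$ as the law of $g\,\iota_L(\bar\omega)$, where $g\sim\xi_j$ and $\bar\omega\sim\bar\nu_L$ are independent. It satisfies $L$, since that property survives translation and mixing.

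Fix an edge $L_0$, and identify $(g,\bar\omega)$ with $g\,\iota_{L_0}(\bar\omega)\in\Omega$. We have $\iota_L=c_L\,\iota_{L_0}$ for the Borel map $c_L=F_{L_0}\circ\iota_L$. So $\nu_L^j$ is the law of $(g\,c_L(\bar\omega),\bar\omega)$, and dominated convergence gives

$$\|\nu_L^j-\xi_j\otimes\bar\nu_L\|=\mathbb E_{\bar\nu_L}\|\xi_jc_L-\xi_j\|\to0.\tag{2}$$

Affinity is uniformly continuous in total variation, by Hölder's inequality and $|x^w-y^w|\le|x-y|^w$ for $0<w\le1$. The families $(\xi_j\otimes\bar\nu_L)$ and $(\bar\nu_L)$ have the same affinity. Lemma 1 now gives equality. ∎

**Proof of Theorem 3.** Let $G$ be amenable, and let $\bar\mu$ be nearly optimal for $\mathcal M/G$. Lift $\bar\mu$ using the frame $F$ of the new source. On inputs where $F$ is the identity, let $h$ be the conditional of this lift, and extend it by $h(\cdot|x)=F(x)\,h(\cdot\,|F(x)^{-1}x)$. This cpd is equivariant and contributes zero at $\bar\mu$. Proposition 2, applied to $\mathcal M$ and $\mathcal M+h$, shows that the price is zero.

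For the converse, let $\Theta$ and $X$ take values in $G$, acting by left multiplication. Let $p$ generate $X=\Theta g$ with $g\sim\lambda$, a distribution equivalent to Haar measure. Any equivariant $h$ generates $\Theta=Xg^{-1}$, with $g$ drawn from some fixed distribution.

Suppose the price is zero. By Lemma 1 there are equivariant $h_j$, and distributions $\nu_j$ and $\nu_j'$ satisfying $p$ and $h_j$, whose affinity tends to 1. By (1) and Pinsker's inequality, $\|\nu_j-\nu_j'\|\to0$. In particular, the law of $g=\Theta^{-1}X$ under $\nu'_j$ tends to $\lambda$ in total variation. Put $\pi_j=\nu_j(\Theta)$ and $\rho_j=\nu_j'(X)$. Comparing the two laws of $(g,X)$ gives

$$\int\|\pi_jg-\rho_j\|\,\lambda(dg)\to0.$$

Along a subsequence, the integrand tends to zero for Haar-almost every $g$. Given any $b\in G$, choose $g$ so that this holds at both $g$ and $bg$. Then $\|\pi_jb-\pi_j\|=\|\pi_jbg-\pi_jg\|\to0$, so $G$ is amenable. ∎

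## A.2 The Gaussian Calculations

We first verify the classical facts used in Section 4.1. Eaton (2008) gives the density of $P$ for $m=1$.

For lower triangular $T$ with positive diagonal, we have $\ell(TWT^\top)=\ell(TT^\top)+\ell(W)$. Also, $\ell$ is unchanged by scalar multiples, because $\sum a_i=0$. The substitution $T'=T\,\mathrm{ch}(W)$ has Jacobian $\prod_i\mathrm{ch}(W)_{ii}^{d-i+1}$. So for $N\ge d$,

$$\prod_iT_{ii}^{N-i}\,e^{-\operatorname{tr}(TWT^\top)/2}\,dT=(\det W)^{-N/2}e^{-\ell(W)}\prod_i(T'_{ii})^{N-i}\,e^{-\operatorname{tr}(T'T'^\top)/2}\,dT'.\tag{3}$$

In the coordinates $X=TU$, Lebesgue measure is proportional to $\prod_iT_{ii}^{n-i}\,dT\,dU$ (Muirhead 1982, Chapter 2). At $\Sigma=I$, the $T_{ii}^2$ are therefore independent $\chi^2_{n-i+1}$ variables.

*The law of $Z$.* Take $\Sigma=I$. For $m<\infty$, the joint density of $(T,Z)$ is proportional to the left side of (3) with $N=n+m$. So $P\propto e^{-\ell(W)}P_0$. Moreover, $T'$ is independent of $Z$ and has the law of $T$ at sample size $n+m$.

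For $m=\infty$, we have $W^{-1}=T^\top T$. Under $P_0$, reversing the order of the coordinates shows that this $T$ has density proportional to $\prod_iT_{ii}^{n-d-1+i}e^{-\operatorname{tr}(TT^\top)/2}$. The density ratio is again proportional to $\prod_iT_{ii}^{d+1-2i}=e^{-\ell(W)}$.

*The density $\sigma_W$.* Let $W=gg^\top$, and define $k^g\in O(d)$ by $kg=\mathrm{ch}(kWk^\top)\,k^g$. Take a standard Gaussian $d\times d$ matrix $\Gamma$, and factor $\Gamma g^{-1}=Tk$. By (3) with $N=d$, the density of $k$ is $\sigma_W$; the constant does not depend on $W$ and is fixed by $W=I$. Meanwhile $k^g$ is the orthogonal factor of $\Gamma$. Thus

$$k\sim\sigma_W\quad\Longrightarrow\quad k^g\text{ is Haar distributed.}\tag{4}$$

Since $\int\sigma_W\,dk=1$ and $P_0$ is rotation invariant, $dP/dP_0$ is exactly $e^{-\ell(W)}$. It follows that $k^{-1}P$ has density $\sigma_W(k)$ with respect to $P_0$, and that

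$$\mathbb E_0\,\varphi_{t,\eta}=\mathrm{Aff}_t(P,P_0)\int\eta^{1-t}\,dk\ \le\ \mathrm{Aff}_t(P,P_0).\tag{5}$$

**Proof of Lemma 5.** Apply Proposition 2 to the triangular group. Its orbits have coordinates $(U,Z,T^{-1}\cdot\Sigma)$. Exactly one distribution on orbits satisfies $p$, and under it $U$ is uniform and $Z\sim P$ independently. A distribution satisfies $h$ exactly when $Z$ has conditional law $Q_U$.

The affinity is largest when the third coordinate has the same conditional in both. It then equals $\mathbb E_U[\mathrm{Aff}_t(P,Q_U)\rho(U)^{1-t}]$, where $\rho$ is the density of the absolutely continuous part of the second law of $U$. By Hölder's inequality, its supremum is $(\mathbb E_U\mathrm{Aff}_t(P,Q_U)^{1/t})^t$. As $(r+s)t=r$, this gives the equality.

For the inequality, note that $Q_{ku}=kQ_u$, and that $kU$ has the law of $U$. So it suffices to bound $\int v(k)^{1/t}dk$ for each fixed $u$, where

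$$v(k):=\mathrm{Aff}_t(P,kQ_u)=\mathbb E_0\big[\sigma_W(k)^tq(Z)^{1-t}\big]$$

and $q$ is the density of the part of $Q_u$ that is absolutely continuous with respect to $P_0$. We may assume $v\not\equiv0$. Taking $\eta\propto v^{1/t}$ and using Hölder's inequality,

$$\Big(\int v^{1/t}dk\Big)^t=\int v\,\eta^{1-t}dk=\mathbb E_0\big[\varphi_{t,\eta}\,q^{1-t}\big]\le\big(\mathbb E_0\,\varphi_{t,\eta}^{1/t}\big)^t.\qquad∎$$

**Proof of Proposition 6.** The first identity is Lemma 5. Next, $\mathrm{Aff}_t(P,P_0)=\mathbb E_Pe^{(1-t)\ell(W)}$. Since $(n-i+1)/2=c+a_i/2$ and $\sum a_i=0$, the moments of the $\chi^2$ distribution give

$$\mathbb E\,e^{-(1-t)\ell(TT^\top)}=\prod_i\frac{\Gamma(c+(t-\frac12)a_i)}{\Gamma(c+\frac12a_i)}.$$

For $m=\infty$ this is the affinity, because $\ell(W)=-\ell(TT^\top)$. For $m<\infty$ we have $\ell(TT^\top)=\ell(T'T'^\top)-\ell(W)$, with independent terms on the right. The affinity is then the product above divided by the same product at sample size $n+m$. This proves the formula.

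The $a_i$ are symmetric about zero, so the sum equals

$$\sum_i\Big[tR\big(c+\tfrac{a_i}2\big)+(1-t)R\big(c-\tfrac{a_i}2\big)-R\big(c+(t-\tfrac12)a_i\big)\Big]=\frac{t(1-t)}2\sum_ia_i^2R''(y_i)$$

for some $y_i\in[\frac{n-d+1}2,\frac n2]$. Here

$$R''(y)=\int_y^{y+m/2}2\sum_{j\ge0}(x+j)^{-3}\,dx,$$

and comparison with integrals puts the integrand between $x^{-2}$ and $(x-\frac12)^{-2}$. Hence

$$\frac1n-\frac1{n+m}\le\frac{R''(y_i)}2\le\frac1{n-d}-\frac1{n-d+m}\le\Big(1-\frac dn\Big)^{-2}\Big(\frac1n-\frac1{n+m}\Big).$$

Finally, $\sum a_i^2=(d^3-d)/12$. ∎

**Proof of Proposition 7.** Such predictors correspond to rotation-invariant laws $Q$, with $Q_u=Q$ for all $u$. Averaging over rotations gives $\mathrm{Aff}_t(P,Q)=\mathbb E_0[\varphi_{t,1}q^{1-t}]$. By Hölder's inequality, the unique maximizer has $q\propto\varphi_{t,1}^{1/t}$. The function $\varphi_{t,1}$ is continuous and equals 1 at $W=I$, which is in the support of $W$. Its mean is less than 1 by (5) and Proposition 6. So it is not almost surely constant, and the maximizer is not $P_0$. ∎

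## A.3 The Concentration Estimate

We use two standard inequalities.

*Log-Sobolev* (Meckes 2019, Chapter 5). Write $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For Lipschitz $f$,

$$\mathrm{Ent}(e^f)\le \frac CN\,\mathbb E\big[|\nabla f|^2e^f\big]$$

under Haar measure on $SO(N)$, $N\ge2$, with the Frobenius metric. The same holds for vectors of independent $\mathcal N(0,1/N)$ entries. Consequently, a centered $K$-Lipschitz function has $\log\mathbb Ee^{\theta f}\le C\theta^2K^2/N$.

*Remez.* If $\Pi$ is a real polynomial of degree $j$, and $E$ is a subset of positive measure of an interval $J$, then $\sup_J|\Pi|\le(4|J|/|E|)^j\sup_E|\Pi|$.

**Proof of Lemma 8.** The claim is trivial when $n\le Cd$, so assume $n>Cd\ge4d$. Put $\Psi=-\frac1t\log\varphi_{t,\eta}$. This is a smooth, nonnegative, scale-invariant function of $W$. By Jensen's inequality, it suffices to prove

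$$-\log\mathbb E_0e^{-\Psi}\ge(1-Cd/n)\,\mathbb E_0\Psi-e^{-n}.\tag{6}$$

*Step 1: $\Psi$ bounds its own derivative.* Let $g=W^{1/2}$, and move $W$ with velocity $gVg$, where $V$ is symmetric. We claim that

$$|\dot\Psi|\le C\sqrt{d\,\Psi}\,\|V\|_2\qquad\text{and}\qquad|\dot\Psi|\le\tfrac d2\|V\|_1,\tag{7}$$

in the Frobenius and trace norms.

Let $A=\operatorname{diag}(a_i)$ and $\tau(k)=\operatorname{tr}(AkVk^\top)$. We have $\ell(I+\delta V)=\delta\operatorname{tr}(AV)+O(\delta^2)$. By the triangular additivity of $\ell$, the derivative of $\ell(kWk^\top)$ is therefore $\tau(k^g)$. Thus

$$\dot\Psi=\mathbb E_{k\sim\rho}\,\tau(k^g),\qquad\text{where }\rho\propto\sigma_W^t\,\eta^{1-t}.$$

Since $\|A\|_{\rm op}\le d/2$, the second bound in (7) follows.

For the first, (1) gives $t\boldsymbol D(\rho\|\sigma_W)+(1-t)\boldsymbol D(\rho\|\eta)=t\Psi$, so $\boldsymbol D(\rho\|\sigma_W)\le\Psi$. The function $\tau$ is $d\|V\|_2$-Lipschitz, and has Haar mean zero because $\operatorname{tr}A=0$. Negating a row of $k$ does not change $\tau$, so it has the same law on $O(d)$ as on $SO(d)$. By (4) and the variational formula for relative entropy, for every real $\theta$,

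$$\theta\dot\Psi\le\boldsymbol D(\rho\|\sigma_W)+\log\int e^{\theta\tau}dk\le\Psi+C\theta^2d\,\|V\|_2^2.$$

Optimizing over $\theta$ proves (7).

*Step 2: concentration after clipping.* For $m<\infty$, let $M$ be $\sqrt{(n+m)/n}$ times a $d\times n$ corner of a Haar matrix in $SO(n+m)$. For $m=\infty$, let $M$ have independent $\mathcal N(0,1/n)$ entries. In both cases $M$ satisfies the log-Sobolev inequality with constant $C/n$.

Under $P_0$, the matrix $W^{-1}$ has the law of a constant multiple of $\Lambda:=MM^\top$. For $m=\infty$ this is the definition. For $m<\infty$, both laws are rotation invariant, and up to that constant both have the eigenvalue distribution of $(XX^\top+YY^\top)^{-1}XX^\top$.

Let $\varepsilon<1/4$ be an absolute constant, chosen in Step 3. Obtain $\tilde\Lambda$ by replacing each eigenvalue $\lambda_i$ of $\Lambda$ by $\tilde\lambda_i=\max(\lambda_i,\varepsilon)$. Put $f(M)=\Psi(\tilde\Lambda^{-1})$. This function is locally Lipschitz, and it is smooth wherever no $\lambda_i$ equals $\varepsilon$, which holds almost surely.

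In singular vector bases for $M$, we have $\dot\Lambda_{ij}=\sqrt{\lambda_j}\dot M_{ij}+\sqrt{\lambda_i}\dot M_{ji}$. Clipping multiplies this entry by a divided difference of $\max(\cdot,\varepsilon)$, which lies in $[0,1]$ (Bhatia 1997, §V.3). Hence

$$\frac{|\dot{\tilde\Lambda}_{ij}|}{(\tilde\lambda_i\tilde\lambda_j)^{1/2}}\le\frac{|\dot M_{ij}|+|\dot M_{ji}|}{\sqrt\varepsilon}.$$

The left side is $|V_{ij}|$ for the motion of $\tilde\Lambda^{-1}$. So by (7), $f$ is Lipschitz and $|\nabla f|^2\le Cd\,f$.

We now use Herbst's argument. Let $K(\theta)=-\log\mathbb Ee^{-\theta f}$, which is concave with $K'(0)=\mathbb Ef$. For $\theta>0$, the log-Sobolev inequality for $-\theta f$ gives

$$K-\theta K'\le\frac{Cd}n\,\theta^2K'\le\frac{Cd}n\,\theta^2\,\mathbb Ef.$$

That is, $(K/\theta)'\ge-(Cd/n)\,\mathbb Ef$. Integrating from 0 to 2,

$$-\tfrac12\log\mathbb Ee^{-2f}\ge(1-Cd/n)\,\mathbb Ef.\tag{8}$$

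*Step 3: clipping changes little.* Let $\Delta=\sum_i\log(\tilde\lambda_i/\lambda_i)$. Interpolating the logarithms of the eigenvalues and using (7), we get $|\Psi(\Lambda^{-1})-f|\le d\Delta/2$. We claim that

$$\log\mathbb Ee^{d\Delta}\le e^{-n}.\tag{9}$$

If $m<d$, then $d-m$ eigenvalues equal $(n+m)/n$ and do not contribute to $\Delta$. The remaining $\min(d,m)$ eigenvalues, unordered, have the Jacobi or Laguerre density (Muirhead 1982, Chapter 3), proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^b\,w(\lambda_i),\qquad b=\frac{n-d-1}2\ge\frac n4\ge d.$$

Here $w(\lambda)=(1-\frac{n\lambda}{n+m})^{(|m-d|-1)/2}$ on $(0,\frac{n+m}{n})$, or $w(\lambda)=e^{-n\lambda/2}$ if $m=\infty$. In either case, $|\log w|\le n/2$ on $[0,\frac12]$.

Given all the others, one eigenvalue has density proportional to $\lambda^bw(\lambda)|\Pi(\lambda)|$, where $\Pi$ is a polynomial of degree less than $d$. Let $S=\int_{1/4}^{1/2}|\Pi|$. By Markov's inequality, $|\Pi|\le8S$ on a subset of $[\frac14,\frac12]$ of measure at least $\frac18$. By Remez's inequality, $|\Pi|\le16^dS$ on $[0,\frac12]$. Therefore

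$$\mathbb E\big[(\varepsilon/\lambda)^d\,\mathbf 1_{\lambda<\varepsilon}\ \big|\ \text{others}\big]\le\frac{\varepsilon^b\,e^{n/2}\,16^dS}{4^{-b}\,e^{-n/2}\,S}\le(2e)^n(4\varepsilon)^{n/4}\le e^{-2n}$$

for a small enough absolute $\varepsilon$. Now $e^{d\Delta}=\prod_i\max\{1,(\varepsilon/\lambda_i)^d\}$. Removing one factor at a time by conditioning gives $\mathbb Ee^{d\Delta}\le(1+e^{-2n})^d$, which implies (9).

*Step 4: conclusion.* By Cauchy–Schwarz, (8), and (9),

$$-\log\mathbb E_0e^{-\Psi}\ge-\tfrac12\log\mathbb Ee^{-2f}-\tfrac12\log\mathbb Ee^{d\Delta}\ge(1-Cd/n)\,\mathbb Ef-\tfrac12e^{-n}.$$

By (9) and Jensen's inequality, $\mathbb Ef\ge\mathbb E_0\Psi-\frac12e^{-n}$. This proves (6). ∎

## A.4 The Main Theorems

**Proof of Theorem 4.** Note that $(r+s)t(1-t)=r(1-t)=\frac{rs}{r+s}$. The upper bound is then Proposition 6. For the lower bounds, by Lemma 5 it suffices to bound $I:=-r\log\mathbb E_0\varphi_{t,\eta}^{1/t}$ for each $\eta$.

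Let $s'=\min(s,r/2)$ and $t'=1-s'/r$. Consider the PDG containing the two distributions $\sigma_W$ and $\eta$, and lower its confidences from $(r,s)$ to $(r-s',s')$. Monotonicity gives

$$-(r+s)\log\varphi_{t,\eta}\ge-r\log\varphi_{t',\eta},$$

that is, $\varphi_{t,\eta}^{1/t}\le\varphi_{t',\eta}$. By (5) and Proposition 6,

$$I\ge r\,t'(1-t')\,\kappa=\begin{cases}r\kappa/4&\text{if }s\ge r/2,\\[2pt](1-s^2/r^2)\,\frac{rs}{r+s}\,\kappa&\text{if }s\le r/2.\end{cases}$$

This gives the factor $\frac14$ in all cases, and the factor $1-n^{-2}$ when $s\le r/n$.

When $s>r/n$, combine Lemma 8, (5), and Proposition 6. Assuming, as we may, that $n>Cd$, they give

$$I\ge r\big[(1-Cd/n)(1-t)\kappa-e^{-n}\big].$$

Here $(1-t)\kappa\ge\frac1{2n(n+1)^2}$, so the term $e^{-n}$ is absorbed by enlarging $C$. ∎

**Proof of Theorem 9.** A payoff of the form $f_U(Z)$ has expectation $\mathbb E_U\mathbb E_Pf_U$ under every $\Sigma$, and the predictor prices it at $\mathbb E_{Q_u}f_u$. We use jointly measurable versions of densities throughout.

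*The explicit bound.* Put $\delta=e^{-\kappa/24}$. Theorem 4 and Lemma 5, with $r=s=1$, give $\mathbb E_U\mathrm{Aff}_{1/2}(P,Q_U)^2\le\delta^3$. So $\mathrm{Aff}_{1/2}(P,Q_u)\le\delta$ outside a set of $u$ of probability at most $\delta$. Let $f_u=0$ on that set, and otherwise let $f_u$ be the indicator of $\{dP>dQ_u\}$. Since $\int\min(dP,dQ_u)\le\mathrm{Aff}_{1/2}(P,Q_u)$, the price is always at most $\delta$ and the expectation is at least $1-2\delta$.

*Extreme values of $\kappa$.* For the limit formula, it suffices to treat sequences along which $\kappa\to\kappa_0\in[0,\infty]$. The explicit bound settles $\kappa_0=\infty$. Otherwise $d/n\to0$, because $\kappa\ge\frac{d^3-d}{12n(n+1)}$. Proposition 6 then gives

$$\mathrm{Aff}_t(P,P_0)\to e^{-t(1-t)\kappa_0}\qquad\text{for each }t\in(0,1).\tag{10}$$

If $\nu$ satisfies $p$ and $\nu'$ satisfies $h$, then $\mathrm{margin}(h)\le\|\nu-\nu'\|$. For $h_J$, the two laws on orbits in the proof of Lemma 5, with $\rho=1$, are at distance $\|P-P_0\|$. Lifting them as in (2) shows that

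$$\mathrm{margin}(h_J)\le\|P-P_0\|.\tag{11}$$

With (10), this settles $\kappa_0=0$.

*A limit law on rectangles.* Let $0<\kappa_0<\infty$. Draw a Haar rotation $k$ and $Z\sim P_0$ independently, and write $\sigma=\sigma_W(k)$. Let $N\sim\mathcal N(-\kappa_0,2\kappa_0)$. Then

$$\alpha:=\Pr(N\ge0)=\mathbb E[e^N\mathbf 1_{N<0}],\qquad 1-2\alpha=\operatorname{erf}(\sqrt{\kappa_0}/2).$$

We claim that $\log\sigma$ converges in law to $N$, even conditionally on any sequence of events $\{k\in E,\,Z\in E'\}$ whose probabilities stay bounded away from zero.

Fix $t$, and take $\eta=\mathbf 1_E/|E|$. By (5), $\mathbb E_0\varphi_{t,\eta}=|E|^t\mathrm{Aff}_t(P,P_0)$, which is bounded away from zero. Lemma 8 and Jensen's inequality give

$$\mathbb E_0\varphi_{t,\eta}^{1/t}-(\mathbb E_0\varphi_{t,\eta})^{1/t}\to0.$$

Since $x^{1/t}$ is strictly convex on the compact interval $[0,1]$, it follows that $\mathbb E_0|\varphi_{t,\eta}-\mathbb E_0\varphi_{t,\eta}|\to0$. Consequently,

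$$\mathbb E[\sigma^t\mid k\in E,\,Z\in E']=|E|^{-t}\,\mathbb E_0[\varphi_{t,\eta}\mid E']\to e^{-t(1-t)\kappa_0}=\mathbb Ee^{tN}.$$

This holds for all $t\in(0,1)$. After tilting by $\sigma^{1/2}$, the continuity theorem for moment generating functions applies. Undoing the tilt gives vague convergence to the probability law of $N$, and hence the claim.

Unconditionally, $\sigma$ has the law of $dP/dP_0$ under $P_0$. So $\|P-P_0\|=1-\mathbb E\min(\sigma,1)\to1-2\alpha$, and (11) gives the upper bound in the theorem.

The claim also shows that

$$\mathbb E\big[w(k)\,q(Z)\,(\mathbf 1_{\sigma\ge1}-\alpha)\big]\to0\tag{12}$$

uniformly over indicator functions $w$ and $q$. Integrating over level sets extends (12) to nonnegative $w$ and $q$ with any fixed upper bound.

*The matching bet.* Let $h$ be equivariant. For each $u$, the Neyman–Pearson lemma provides a randomized likelihood ratio test $f_u$ with $\mathbb E_{Q_u}f_u=\alpha$. It has a threshold $w(u)\ge0$, with $f_u=1$ where $dP>w(u)\,dQ_u$ and $f_u=0$ where $dP<w(u)\,dQ_u$. Taking the threshold to be a quantile makes these choices measurable in $u$. Then

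$$1-\mathbb E_Pf_u+\alpha\,w(u)=\int\min\big(dP,\ w(u)\,dQ_u\big).$$

The right side is at most 1, so $w\le1/\alpha$.

Fix $u$, and let $q$ be the density of the absolutely continuous part of $Q_u$ with respect to $P_0$. Apply the identity at $ku$, and average over $k$:

$$\int(1-\mathbb E_Pf_{ku})\,dk=\mathbb E\min\big(\sigma,\ w(ku)\,q(Z)\big)-\alpha\int w(ku)\,dk.$$

For any fixed $H>0$,

$$\min(\sigma,wq)\le\sigma\mathbf 1_{\sigma<1}+\sigma\mathbf 1_{q>H}+wq\,\mathbf 1_{q\le H}\mathbf 1_{\sigma\ge1}.$$

The first term has mean $\alpha+o(1)$. The second has mean $P_0(q>H)\le1/H$, because $\int\sigma_W\,dk=1$. By (12), the third has mean at most $\alpha\int w(ku)\,dk+o(1)$. All the errors are uniform in $h$ and $u$.

Averaging over $u$, we find that the payoff $f_U(Z)$ has expectation at least $1-\alpha-1/H-o(1)$, while its price is always $\alpha$. Since $H$ is arbitrary, $\inf_h\mathrm{margin}(h)\ge1-2\alpha-o(1)$. ∎
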